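# ON THE WORST-CASE COMPLEXITY OF AN IMPLEMENTABLE REDUCED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many iterations the reduced gradient algorithm of Mukai and Polak needs to bring the natural Kuhn-Tucker residual below $\delta$. Under their regularity and nondegeneracy hypotheses, with bounded iterates and a Lipschitz cost gradient, the worst case is of order $\delta^{-3}$. For convex costs and affine constraints it is of order $\delta^{-3/2}$. If, in addition, the start is feasible, the initial trial step is small, and all steps are reduced gradient steps with one basis, it is of order $\delta^{-4/3}$. Changes of basis can therefore slow the method by a power of $\delta$. Each lower bound is attained by a family of costs, depending on $\delta$, with one fixed affine constraint and at most nine variables. The examples never require restoration, so no rule for truncating the inner iterations can improve the exponents.

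## 1. Introduction

Mukai and Polak [12] turned a reduced gradient method of Luenberger [11] into an implementable algorithm, and proved that the accumulation points of its bounded runs are Kuhn-Tucker points. Their theorem gives no rate. The algorithm uses two classical devices. The largest variables are taken as basic, and a decreasing nonbasic variable is damped by a factor equal to its own value, to prevent jamming. The same one-sided scaling appears in the method of Coleman and Li [6]. We show that the damping costs a power of the accuracy $\delta$, and that in its presence changes of basis cost a further power. The worst-case exponents are $3$ in general, $3/2$ for convex problems, and $4/3$ for convex problems solved with one basis and short feasible steps. When damping is replaced by clipping, the first two exponents are at most $2$ and $1$.

Local linear rates for reduced gradient methods are given in [8]. The closest global bounds known to us are of order $\delta^{-2}$ and concern other algorithms: inexact restoration [4], and a first-order interior method [9]. The criterion in [9] bounds the product of a variable and its multiplier. We bound their minimum, which is more demanding on bounded sets; several such criteria are compared in [16]. We know of no earlier worst-case bounds for the algorithm of [12].

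Our nonconvex example interpolates a prescribed run, as in [5]. It uses Whitney's extension theorem [14], as does [17], and a curve of the kind introduced by Whitney [15] and Assouad [1]. The convex examples are explicit analytic functions, and one of them exploits a discrete sliding motion in the sense of Filippov [7]. All our bounds count outer iterations and concern the backtracking rule of [12], not exact line searches.

## 2. The Algorithm

We consider the problem

$$\min\{f(x)\mid g(x)=0,\ x\ge 0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Let $T$ be the feasible set and $J$ the Jacobian of $g$. Superscripts denote components, $[t]_+=\max\{t,0\}$ and $[t]_-=\max\{-t,0\}$. Scalar operations act on vectors componentwise. Infeasibility is measured by $p(x)=(\|g(x)\|^2+\|[x]_-\|^2)^{1/2}$, and is reduced by a restoration map $Q$. We fix $L>0$ and a closed ball $K$ centered at the origin.

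**Assumption 1:**

(i) $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $\|\nabla f\|\le L$ on $K$.

(ii) $g$ is of class $C^2$. For every $x$, the relations $J(x)^T\psi+\pi=0$, $\pi\ge0$ force $\psi=0$, $\pi=0$.

(iii) Every point of $T$ has at least $m$ positive components.

(iv) For $\varepsilon>0$, $Q(x,\varepsilon)$ is a nonempty subset of $\{p\le\varepsilon\}$, equal to $\{x\}$ when $p(x)\le\varepsilon$. For each compact set there are $M,p_0>0$ such that $\|y-x\|\le Mp(x)$ whenever $x$ is in that set, $p(x)\le p_0$ and $y\in Q(x,\varepsilon)$.

(v) All iterates lie in $K$. $\square$

Parts (ii) and (iii) are hypotheses of [12], and the Newton restoration map constructed there has property (iv). Parts (i) and (v) quantify the smoothness and compactness hypotheses of [12]. By a convex problem we shall mean one that also satisfies the following.

**Assumption 2:** $g$ is affine, $f$ is convex, and (1) has a solution $x^*\in K$. $\square$

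Call a set $B$ of $m$ indices *$\omega$-leading* at $x$ if $x^j\ge x^i-\omega$ for all $j\in B$, $i\notin B$. Suppose that $|\det J_B(x)|>\omega_1$ for every $\omega_2$-leading $B$, where $J_B$ consists of the columns in $B$. Then each $0$-leading set $B$, called a basis, gives a *candidate direction* $d$. With $\psi=J_B(x)^{-T}\nabla_Bf(x)$ and $r=\nabla f(x)-J(x)^T\psi$, it is defined by

$$d^i=D(x^i,r^i)\ \ (i\notin B),\qquad J(x)d=0,\qquad\text{where } D(t,r)=[r]_--[t]_+[r]_+.\tag{2}$$

At all other points the only candidate is the gradient projection direction

$$d=\arg\min\{\|\nabla f(x)+d\|^2\mid J(x)d=0,\ [x]_++d\ge0\}.\tag{3}$$

For a candidate $d$, put $E_d=-\langle\nabla f(x),d\rangle$, and let $E(x)$ be the least of these numbers. With its subprocedures merged, the algorithm of [12] is as follows.

**Algorithm**

*Parameters:* $\alpha,\beta\in(0,1)$; $\gamma,\varepsilon_0,\lambda_s,\omega_1,\omega_2>0$; $\lambda_e\in(0,\lambda_s/\varepsilon_0)$.

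*Data:* $z\in\mathbb R^n$, $\varepsilon=\varepsilon_0$.

*Step 1:* Take $x\in Q(z,\varepsilon)$.

*Step 2:* If $E(x)<\gamma\varepsilon$, go to step 5. Otherwise choose a candidate $d$ with the largest $E_d$.

*Step 3:* Try $\lambda=\lambda_s,\lambda_s\beta,\dots$ while $\lambda\ge\lambda_e\varepsilon$. Accept the first $\lambda$ for which $f(x+\lambda d)$, and then $f(y)$ for a computed $y\in Q(x+\lambda d,\varepsilon)$, are at most $f(x)-\alpha\lambda E(x)$. If none is accepted, go to step 5.

*Step 4:* If $f(y)\le f(x)-\gamma\varepsilon$, replace $z$ by $y$ and return to step 1.

*Step 5:* Replace $\varepsilon$ by $\beta\varepsilon$ and return to step 1. $\square$

An *iteration* is a pass beginning at step 1, and $x$ is its *iterate*. It is *null* if it reaches step 5, and *successful* otherwise. The natural residual is

$$\rho(x)=\inf_{\psi}\max\big\{\|g(x)\|_\infty,\ \|\min\{x,\nabla f(x)-J(x)^T\psi\}\|_\infty\big\}.\tag{4}$$

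For $\delta\in(0,1]$, let $N(\delta)$ be the number of iterations that precede the first iterate with $\rho\le\delta$.

## 3. Upper Bounds

Assumption 1 is in force in this section. The letters $C,c$ denote positive constants that depend only on $g,K,L,Q$ and the parameters. Under Assumption 2 we write $\bar f=f-f(x^*)$.

**Lemma 1:** Let $x\in K$. Every candidate satisfies $0\le E_d\le C$ and $\|d\|^2\le CE_d$. Moreover,

$$\rho(x)\le C(E(x)+p(x))^{1/3},\tag{5}$$

and, under Assumption 2,

$$-Cp(x)\le\bar f(x)\le C(E(x)+p(x))^{1/2}.\tag{6}$$

*Proof:* For each candidate we find $\psi$, with $\|\psi\|\le C$, such that $v=\nabla f(x)-J(x)^T\psi$ satisfies

$$\sum_i\big([v^i]_-^2+[x^i]_+[v^i]_+^2\big)\le CE_d.\tag{7}$$

For (2), the determinant test gives $\|J_B^{-1}\|\le C$. With $v=r$, the sum in (7) equals $E_d$, and the bounds on $E_d$ and $d$ follow.

For (3), there are $\psi$ and $\pi\ge0$ with $\nabla f+d=J^T\psi+\pi$ and $\langle\pi,[x]_++d\rangle=0$. Since $0$ is feasible in (3), $\|\nabla f+d\|\le L$. Assumption 1(ii) and compactness then bound $\psi$ and $\pi$. We have $E_d=\|d\|^2+\langle\pi,[x]_+\rangle$ and $v=\pi-d$, which give (7) and the bounds on $E_d$ and $d$.

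Now take a candidate with $E_d=E(x)$. If $\min\{x^i,v^i\}$ is negative, its modulus is at most $p+CE^{1/2}$. If it is positive, its cube is at most $x^i(v^i)^2\le CE$. This proves (5). Under Assumption 2,

$$\bar f(x)\le\langle v,x-x^*\rangle+\langle\psi,g(x)\rangle\le\langle[v]_+,[x]_+\rangle+C\|[v]_-\|+Cp(x),$$

and (7) gives the right half of (6). The left half follows from Hoffman's bound $\operatorname{dist}(x,T)\le Cp(x)$ for polyhedra [10]. $\square$

**Lemma 2:** There are $\bar\varepsilon,C_0,c>0$ such that every iteration with $\varepsilon\le\bar\varepsilon$ and $E(x)\ge C_0\varepsilon$ is successful and decreases $f$ by at least $cE(x)$.

*Proof:* By Assumption 1(iii) and compactness, the $m$ largest components are bounded away from zero on $K\cap\{p\le\bar\varepsilon\}$ if $\bar\varepsilon$ is small. For $x$ in this set and $\lambda$ below a uniform bound, both (2) and (3) therefore give $[x+\lambda d]_-\le[x]_-$. Since $Jd=0$,

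$$p(x+\lambda d)\le p(x)+C\lambda^2E_d.$$

For small $\bar\varepsilon$ and $\lambda$, restoration moves $x+\lambda d$ by at most $M$ times this amount. Hence there is a $\bar\lambda\in(0,1]$, independent of $\lambda_s$, such that for $\lambda\le\bar\lambda$ and $y\in Q(x+\lambda d,\varepsilon)$,

$$\max\{f(x+\lambda d),f(y)\}-f(x)\le-\lambda E_d+C\lambda^2E_d+Cp(x)\le-\tfrac{1+\alpha}2\lambda E_d+Cp(x).\tag{8}$$

Let $\lambda_*$ be the largest number $\lambda_s\beta^j\le\bar\lambda$, $j\ge0$, and decrease $\bar\varepsilon$ so that $\lambda_e\bar\varepsilon\le\lambda_*$. If $C_0$ is large, the test in step 2 is passed, and (8) shows that step 3 accepts some $\lambda\ge\lambda_*$. The decrease is then at least $\alpha\lambda_*E(x)\ge\gamma\varepsilon$. $\square$

The exponent $4/3$ comes from the next inequality, which requires a fixed basis.

**Lemma 3:** Let Assumption 2 hold. Let $x$ and $x'=x+\lambda d$ lie in $T\cap K$, where $d$ is given by (2). Let $r,r'$ be the reduced gradients at $x,x'$ for the same basis $B$, and put $\Phi(x,r)=\sum_{i\notin B}([r^i]_-^2+x^i[r^i]_+^2)$. If $\lambda>0$ is below a constant independent of $\lambda_s$, then

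$$\Phi(x',r')\le\Phi(x,r)-\frac\lambda2\sum_{i\notin B}x^i[r^i]_+^3.\tag{9}$$

*Proof:* On $\{g=0\}$, the cost is a convex function of the nonbasic variables. Its gradient is the reduced gradient, and has a Lipschitz constant $\Lambda\le C$. Put $\Delta r=r'-r$, which vanishes on $B$. Cocoercivity of the gradient gives $\lambda\langle d,\Delta r\rangle\ge\|\Delta r\|^2/\Lambda$.

Let $W\ge1$ bound the radius of $K$. The gradient of $\Phi(x,\cdot)$ is $2W$-Lipschitz and has components $-2d^i$ at $r$. Hence

$$\Phi(x,r')\le\Phi(x,r)+\Big(W-\frac2{\lambda\Lambda}\Big)\|\Delta r\|^2.$$

Next, $\Phi(x',r')-\Phi(x,r')=\sum_{i\notin B}\lambda d^i[r'^i]_+^2$. Suppose $\lambda\|r\|\le1$. If $r^i\le0$, the $i$th term is at most $(\Delta r^i)^2$. If $r^i>0$, then $[r'^i]_+^2\ge\frac12(r^i)^2-(\Delta r^i)^2$, so the term is at most $-\frac\lambda2x^i(r^i)^3+W(\Delta r^i)^2$. Adding these estimates gives (9) when $\lambda\Lambda W\le1$. $\square$

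A *block* is either one gradient projection step, or a sequence of consecutive reduced gradient steps with a common basis. Null iterations are disregarded in forming blocks.

**Theorem 1:**

(i) $N(\delta)\le C\delta^{-3}$.

(ii) Under Assumption 2, $N(\delta)\le C\delta^{-3/2}$.

(iii) There is a constant $\tilde\lambda>0$, independent of $\lambda_s$, with the following property. Let Assumption 2 hold, let the start be feasible, and let $\lambda_s\le\tilde\lambda$. If the successful iterations among the first $N(\delta)$ form at most $q\ge1$ blocks, then $N(\delta)\le Cq^{1/3}\delta^{-4/3}$.

*Proof:* (i) Call the iterations with a common $\varepsilon$ a stage. After a successful iteration the next iterate is $y$, and $f$ has fallen by at least $\gamma\varepsilon$. A stage thus has at most $C/\varepsilon$ iterations, the last of which is null. If $\varepsilon\le\bar\varepsilon$, Lemma 2 and (5) give $\rho\le C\varepsilon^{1/3}$ at its last iterate. Consequently, the first $N(\delta)$ iterations belong to stages with $\varepsilon\ge c\delta^3$. Summing a geometric series proves (i).

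(ii) In a stage with $\varepsilon\le\bar\varepsilon$, each successful iteration decreases $f$ by at least $c(E+\varepsilon)$, by Lemma 2 or by step 4. By (6), a positive value of $\bar f$ therefore falls by at least $c\bar f^2$. So $1/\bar f$ grows by at least $c$ for as long as $\bar f$ stays positive, and $\bar f\le\varepsilon^{1/2}$ after $C\varepsilon^{-1/2}$ iterations. Since $\bar f\ge-C\varepsilon$, step 4 permits only $C\varepsilon^{-1/2}$ more. We sum over the stages as before.

(iii) There are at most $C(1+\log(1/\delta))$ null iterations among the first $N(\delta)$. Let $x_0,\dots,x_{N'-1}$ be the iterates of the successful ones, and write $E_k=E_{d_k}$. For small $\tilde\lambda$, the proof of Lemma 2 gives $x_{k+1}=x_k+\lambda_sd_k\in T$, with a decrease of at least $\alpha\lambda_sE_k$. As in (ii), $\bar f(x_k)\le C/(k+1)$.

Consider a reduced gradient block ending at index $l$. At each of its iterates $\rho>\delta$. So either some $r^i<-\delta$, in which case $\Phi>\delta^2$, or some $x^i$ and $r^i$ both exceed $\delta$, in which case the sum in (9) exceeds $\delta^4$. Since $E_k=\Phi(x_k,r_k)$ and $\Phi\ge0$, Lemma 3 gives, for $k$ in the block,

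$$E_k\ge\min\{\delta^2,\ \tfrac12\lambda_s\delta^4(l-k+1)\}\ge c\delta^4(l-k+1).$$

The last inequality uses (ii). By (5), the same lower bound holds for a gradient projection block.

We now sum over the second half of the run, a standard device (see [13]). The blocks cut the indices $k\ge\lfloor N'/2\rfloor$ into at most $q$ pieces, whose lengths $\ell_j$ have sum at least $N'/2$. If $N'\ge1$, then

$$C/N'\ge\bar f(x_{\lfloor N'/2\rfloor})\ge c\delta^4\sum_j\ell_j^2\ge c\delta^4N'^2/(4q).\qquad\square$$

For comparison, consider the familiar alternative of projecting in the nonbasic variables (cf. [3]).

**Proposition 1:** If $D(t,r)$ in (2) is replaced by $-\min\{[t]_+,r\}$, then $N(\delta)\le C\delta^{-2}$, and $N(\delta)\le C\delta^{-1}$ under Assumption 2.

*Proof:* With $v$ as in Lemma 1, we now have $d^i=-\min\{[x^i]_+,v^i\}$ for the nonbasic components of (2). The same identity holds for all components of (3). It gives $\|d\|^2\le CE_d$, $\rho\le p+\|d\|$, and $[v^i]_-+[x^i]_+[v^i]_+\le C\|d\|$. Hence (6) and Lemma 2 remain valid, and (5) holds with exponent $1/2$. In the proof of Theorem 1(i) and (ii), only stages with $\varepsilon\ge c\delta^2$ now occur. $\square$

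## 4. A Structure for Slow Problems

Under (2), a variable of size $\delta$ rises quickly, but a reduced gradient of size $\delta$ needs about $1/\delta$ steps to bring it down. Two such variables, pushed up alternately by a signal of period about $1/\delta$, keep the residual at order $\delta$. We make this precise here. It will then remain to sustain the signal for as long as possible.

Fix the parameters and $L$, and put $P=\omega_2+20$. Let $K$ have radius $3(P+11)$. From now on, constants in $O(\cdot)$ depend only on $P$. We fix $\eta>0$ sufficiently small in terms of $P,L,\alpha,\lambda_s$, and then take $\delta$ sufficiently small in terms of $\eta$. The symbol $\Delta$ denotes the change in one step.

Each example has $n\le9$, a cost $f=F/\lambda_s$, and one of the constraints

$$g=(\omega_1+1)(a-t-P),\tag{10a}$$

$$g=(\omega_1+1)\big(a+b-2t-2(P-1)\big),\tag{10b}$$

where $a,b,t$ are components of $x$. We call $a$ and $b$ the large variables. The coefficients have both signs and $g(0)\ne0$, so Assumption 1(ii) and (iii) hold. The map $Q$ is any map satisfying Assumption 1(iv).

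**Lemma 4:** Suppose that $x_0\in T$, that $\|\nabla F(x_0)\|\le\eta$, and that $\nabla F$ is $O(\eta)$-Lipschitz. Suppose that on $\Omega=\{x\in T\mid F(x)\le F(x_0)\}$ the large variables lie in $[P-3,P+11]$ and the others are at most $11$. Then the run started at $x_0$ satisfies Assumption 1 and needs no restoration. Its successful steps are $x_{k+1}=x_k+d_k$, where $d_k$ is the direction (2) for the cost $F$, with a largest variable as basis.

*Proof:* We have $\Omega\subset K$ and $\nabla F=O(\eta)$ on $K$, which gives Assumption 1(i). At $x\in\Omega$ only large variables are $\omega_2$-leading, so (2) is used. Since (2) is positively homogeneous in the cost, the first trial point is $x+d$, with $d$ computed for $F$. As $r$ and $d$ are $O(\eta)$, this point lies in $T$. Also $\|d\|^2=O(|\langle\nabla F(x),d\rangle|)$, so

$$F(x+d)-F(x)\le\langle\nabla F(x),d\rangle+O(\eta)\|d\|^2\le\alpha\langle\nabla F(x),d\rangle.$$

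Thus step 3, if reached, accepts its first trial point, which lies in $\Omega$. Null iterations leave $x$ unchanged. $\square$

Let $H(s)=\log\cosh s$. Then $H'=\tanh$, $0<H''\le1$, and $[|s|-1]_+\le H(s)\le|s|$. Each example has two variables $w^+,w^-$ that do not occur in $g$. Put

$$R(w,\xi)=\eta\delta^2\big\{H(w^+/\delta-2-\xi)+H(w^-/\delta-2+\xi)\big\},$$

and note that $|\partial R/\partial\xi|\le2\eta\delta^2$. Given a signal $\xi_k$, the steps (2) for $R$ are

$$w_0^\pm=4\delta,\qquad r_k^\pm=\eta\delta\tanh(w_k^\pm/\delta-2\mp\xi_k),\qquad\Delta w_k^\pm=D(w_k^\pm,r_k^\pm).\tag{11}$$

**Lemma 5:** Let $S$ be a smooth $2\pi$-periodic function with range $[-1,1]$, depending only on $P$. Let $\delta\le\theta\le\eta/20$. Suppose that on the index range $0\le k\le k^*$,

$$\xi_k=S(\phi_k)+O(\eta),\qquad\delta/2\le\Delta\phi_k\le2\delta,\qquad|\Delta\xi_k|\le\theta.$$

Then, on that range, (11) gives $2.5\delta\le w_k^\pm\le4\delta$, $|\Delta w_k^\pm|\le2\theta\delta$, and $\max\{r_k^+,r_k^-\}\ge\eta\delta/4$.

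*Proof:* We have $|\xi_k|\le1.1$. Every subinterval of $[0,k^*]$ of length $20/\delta$ contains an index with $\xi_k\ge0.9$ and one with $\xi_k\le-0.9$.

Fix a sign, and put $X_k=w_k^\pm/\delta$ and $\ell_k=2\pm\xi_k-X_k$. If $\ell_k\ge0$, then $X_k$ rises by $\eta\tanh\ell_k$, to at most $3.1$. Otherwise it falls by at most $\eta\delta X_k$. Hence $0<X_k\le4$.

We claim that $\ell_k\le2\theta/\eta$. This holds for $k=0$. If $\ell_k<0$, then $\ell_{k+1}\le4\eta\delta+\theta\le2\theta/\eta$. If $0\le\ell_k\le2\theta/\eta\le0.1$, then $\ell_{k+1}\le(1-\eta/2)\ell_k+\theta\le2\theta/\eta$. This proves the claim, and also $|\Delta X_k|\le2\theta$.

It follows that $X_j\ge2.8$ when $j=0$ or $\pm\xi_j\ge0.9$. Every $k$ is at most $20/\delta$ steps after such a $j$, so $X_k\ge2.8-80\eta\ge2.5$. For one of the two signs $2\pm\xi_k\le2$, and then $r_k^\pm\ge\eta\delta\tanh\frac12\ge\eta\delta/4$. $\square$

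The multiplier in (4) does not affect the components $w^\pm$. So, when both lemmas apply and $\partial F(x_k)/\partial w^\pm=r_k^\pm$,

$$\rho(x_k)\ge c_1\delta\quad(0\le k\le k^*),\qquad c_1=\min\{2.5,\ \eta/(4\lambda_s)\}.\tag{12}$$

## 5. Three Slow Problems

In the first example the signal is a function of a single slowly decreasing variable.

**Proposition 2:** For $n=4$ and the constraint (10a), there is a convex analytic $F$ for which Lemma 4 applies, the basis never changes, and (12) holds with $k^*=\lfloor\eta\delta^{-4/3}\rfloor$.

*Proof:* The variables are $(t,w^+,w^-,a)$, starting at $(1,4\delta,4\delta,P+1)$. Put

$$h=\delta^{4/3},\qquad\phi=\delta(1-t)/h,\qquad F=\tfrac12ht^2+R(w,\cos\phi).$$

For any smooth function $A$,

$$\nabla^2(H\circ A)=H''(A)\nabla A\nabla A^T+H'(A)\nabla^2A.\tag{13}$$

The terms of the second kind affect only the $(t,t)$ entry of $\nabla^2F$, by at most $2\eta\delta^2(\delta/h)^2=2\eta h$. Hence $F$ is convex. Also $\|\nabla^2F\|=O(\eta)$ and $\|\nabla F(x_0)\|\le\eta$.

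Both terms of $F$ are nonnegative and $F(x_0)\le h$. So on $\Omega$ we have $t\le\sqrt2$ and $w^\pm\le4\delta+h/(\eta\delta)\le1$. Lemma 4 applies, and $a$ is always basic.

Finally, $\partial F/\partial t=h(t+O(\eta\delta^{1/3}))$. By induction, for $k\le\eta/h$ we have $0\le1-t_k\le2hk$ and $\Delta t_k=-h(1+O(\eta))$. Lemma 5 applies with $S=\cos$ and $\theta=2\delta$. $\square$

By Theorem 1(iii), a longer convex run with short feasible steps needs many blocks. We shall make two nearly tied variables exchange roles every few steps. A weak periodic term controls the fraction of steps spent in each basis, and thereby modulates the mean speed of $t$. Another variable trails $t$, at a distance proportional to that speed. This distance is the signal. Since it is an affine function of the variables, it can drive $w^\pm$ with no loss of convexity.

**Proposition 3:** For $n=6$ and the constraint (10b), there is a convex analytic $F$ for which Lemma 4 applies and (12) holds with $k^*=\lfloor\eta^{5/2}\delta^{-3/2}\rfloor$, however ties are broken.

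*Proof:* (a) *Construction.* Define the following smooth periodic functions of $\phi$:

$$\zeta=\frac{1+\cos\phi}{4(P+1)},\qquad\nu=\tanh\zeta,\qquad A_{+1}=1-(P+1)\nu,\qquad A_{-1}=1+2\nu,$$

$$\chi=\frac{2\nu}{A_{+1}+A_{-1}},\qquad s=1-\nu+\chi A_{+1}=1-\frac{(P+3)\nu^2}{A_{+1}+A_{-1}}.$$

Then $0\le\nu\le\frac14$, $\frac12\le A_{\pm1}\le\frac32$, $\frac34\le s\le1$, and

$$1-\sigma\nu=s-\sigma\chi A_\sigma\qquad(\sigma=\pm1).\tag{14}$$

Since $s$ is not constant, we can write $s=s_0+s_1S$, where $s_1>0$ and $S$ has range $[-1,1]$. All these objects depend only on $P$.

The variables are $(t,u,w^+,w^-,a,b)$, starting at $(1,0,4\delta,4\delta,P,P)$. Put

$$\kappa=\frac\delta\eta,\qquad h=\kappa^{3/2},\qquad\phi=\frac{\delta(1-t)}h,\qquad e=\frac{a-b}2,$$

$$U=s(0)+\frac{1-t-u/\eta}{\sqrt\kappa},\qquad\xi=\frac{U-s_0}{s_1},$$

$$F=\tfrac12ht^2+\frac{h^2}\eta H\Big(\frac{\eta e}h-\zeta(\phi)\Big)+\tfrac12\delta^2U^2+R(w,\xi).\tag{15}$$

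We shall use the relations $\kappa\le\eta$ and $\delta^2/\sqrt\kappa=\eta^2h$.

(b) *Convexity and the level set.* The last two terms of (15) are convex functions of affine functions. By (13), the Hessian of the second term is positive semidefinite except for a $(t,t)$ entry of modulus at most $\delta^2/\eta\le h$. Hence $F$ is convex. Since $\delta^2\|\nabla U\|^2\le2\kappa$, (13) also gives $\|\nabla^2F\|=O(\eta)$. Moreover, $\|\nabla F(x_0)\|=O(h+\eta\delta)\le\eta$.

We have $F(x_0)=h/2+O(h^2/\eta+\delta^2)\le h$, so each term of (15) is at most $h$ on $\Omega$. This gives, in turn,

$$t\le\sqrt2,\qquad|e|\le1+2h/\eta\le2,\qquad|U|\le\sqrt{2h}/\delta,$$

$$u\le\eta+\eta\sqrt\kappa+\sqrt{2h/\kappa}\le1,\qquad w^\pm\le\delta(3+|\xi|)+h/(\eta\delta)\le1.$$

On $T$ the variables $a,b$ equal $t+P-1\pm e$. Thus Lemma 4 applies.

(c) *One step.* We prove by induction that, for $k\le\eta/h$,

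$$0\le1-t_k\le2hk,\qquad|e_k|\le2h,\qquad\tfrac12\le U_k\le2.\tag{16}$$

This holds for $k=0$; assume it up to the current index. Regard $F$ as a function of $(t,e,u,w)$. Its partial derivatives at the current point satisfy

$$F_t=h\big(t+O(\kappa)+O(\eta^2)\big)=h(1+O(\eta)),$$

$$F_e=-h(\nu+O(\eta)),\qquad F_u=-\eta h(U+O(\eta))<0.$$

Let $\sigma=1$ if $a$ is basic and $\sigma=-1$ if $b$ is basic, so that $\sigma e\ge0$. Denote the nonbasic large variable by $v$. On $T$ we have $e=\sigma(t+P-1-v)$. The reduced gradient therefore has components $F_t+\sigma F_e$ for $t$, $-\sigma F_e$ for $v$, and $F_u$ for $u$.

Now $v=P+O(\eta)$, and $D$ is Lipschitz in its second argument. Hence (2) gives

$$\Delta t=-h(1-\sigma\nu+O(\eta)),\qquad\Delta u=\eta h(U+O(\eta)),\tag{17}$$

together with $\Delta v=-h(P\nu+O(\eta))$ if $\sigma=1$, and $\Delta v=h(\nu+O(\eta))$ if $\sigma=-1$. In both cases,

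$$\Delta e=\sigma(\Delta t-\Delta v)=-\sigma h(A_\sigma+O(\eta)).\tag{18}$$

Thus $\sigma e\in[0,2h]$ decreases by a positive amount less than $2h$, and so does $t$. The first two conditions of (16) persist, and $\delta/2\le\Delta\phi\le2\delta$.

(d) *Averaging.* By (14), (17) and (18), $-\Delta t/h=s+\chi\Delta e/h+O(\eta)$. Since $h/\sqrt\kappa=\kappa$,

$$\Delta U=\kappa\big(s-U+\chi\Delta e/h+O(\eta)\big).\tag{19}$$

To remove the rapidly alternating term, put $V=U-s(\phi)-\kappa\chi(\phi)e/h$. In one step $s$ and $\chi$ change by $O(\delta)=O(\eta\kappa)$. Also $s-U=-V+O(\kappa)$. Hence (19) becomes

$$V_{k+1}=(1-\kappa)V_k+O(\eta\kappa).$$

The constant here is uniform under (16), and $V_0=0$. Summing the geometric series gives $V_{k+1}=O(\eta)$, and so $U_{k+1}=s(\phi_{k+1})+O(\eta)$. This completes the induction.

We conclude that $\xi_k=S(\phi_k)+O(\eta)$, while $\Delta\xi_k=O(\kappa)$ by (19). Lemma 5 applies with $\theta=\eta/20$, and $\eta/h=\eta^{5/2}\delta^{-3/2}$. $\square$

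Without convexity the signal can be sustained for about $\delta^{-3}$ steps. To keep such a run bounded, we lay it along a fractal curve. We use the following form of Whitney's theorem [14], [2]. Suppose finitely many points $X_k\in\mathbb R^8$, numbers $F_k$ and vectors $G_k$ satisfy, for all $j,k$,

$$\|G_j-G_k\|\le A\|X_j-X_k\|,\qquad|F_j-F_k-\langle G_k,X_j-X_k\rangle|\le A\|X_j-X_k\|^2.\tag{20}$$

Then some function on $\mathbb R^8$ with an $O(A)$-Lipschitz gradient has value $F_k$ and gradient $G_k$ at each $X_k$.

**Proposition 4:** For $n=9$ and a constraint of the form (10a), there is an $F$ for which Lemma 4 applies and (12) holds with $k^*\ge\lfloor\delta^{-3}/16\rfloor$.

*Proof:* (a) *The curve.* Choose an integer $I\ge0$ so that $\tau=\eta16^{-I}$ lies in $[\delta^3,16\delta^3)$. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb C^3=\mathbb R^6$, and put

$$\Gamma(s)=\sum_{j=0}^I4^{-j}\exp(\mathrm i\,16^js)\,e_{j\bmod3}.$$

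Then $\|\Gamma\|\le4/3$, $\|\Gamma'\|\le2\cdot4^I$ and $\|\Gamma''\|\le2\cdot64^I$. We claim that

$$\|\Gamma(s+h)-\Gamma(s)\|\ge0.1\min\{\sqrt h,\ 4^Ih\}\qquad(0<h\le1).\tag{21}$$

Let $j\le I$ be the largest index with $16^jh\le1$. The $j$th term changes by at least $0.95\cdot4^jh$. The earlier terms in the same complex coordinate change by at most $4^jh/63$ in total. Later terms exist only if $j<I$. In that case $16^{j+1}h>1$, and those in the same coordinate change by at most $2\cdot4^{-j}/63\le\frac{32}{63}4^jh$. So this coordinate changes by at least $0.4\cdot4^jh$. Either $j=I$ or $4^jh>\sqrt h/4$, and (21) follows.

(b) *The data.* The variables are $t\in\mathbb R^6$, $w^\pm$ and $a$, with $t^1$ in place of $t$ in (10a). Put $k^*=\lfloor1/\tau\rfloor$ and $t_k=(3,\dots,3)+\Gamma(k\tau)$. Define $w_k,r_k$ by (11) with $\xi_k=\cos\delta k$, so that Lemma 5 applies with $\theta=\delta$. For $0\le k\le k^*$, set

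$$v_k=[\Delta t_k]_-/t_k-[\Delta t_k]_+,\qquad X_k=(t_k,w_k),\qquad G_k=(v_k,r_k),\qquad F_k=\sum_{l<k}\langle G_l,\Delta X_l\rangle.$$

By construction, $\Delta X_k=D(X_k,G_k)$.

Let $\ell=|j-k|\ge1$ and $\mu=\min\{1,\eta\ell\}$. Since $4^I\tau=\sqrt{\eta\tau}$, (21) gives

$$\|X_j-X_k\|^2\ge0.01\,\tau\ell\mu.\tag{22}$$

The bounds on $\Gamma'$ and $\Gamma''$ show that $\Delta t_k$ and $v_k$ are $O(\sqrt{\eta\tau})$, and that $\Delta v_k=O(\eta\sqrt{\eta\tau})$. Lemma 5 and (11) give $\Delta w_k=O(\delta^2)$, $r_k=O(\eta\delta)$ and $\Delta r_k=O(\eta\delta^2)$. Therefore

$$\|v_j-v_k\|=O(\sqrt{\eta\tau}\,\mu),\qquad\|r_j-r_k\|=O(\eta\delta\min\{1,\delta\ell\}).$$

Using $\min\{1,\delta\ell\}\le\mu\le\eta\ell$ and $\delta^3\le\tau$, we obtain $\|G_j-G_k\|^2=O(\eta^2\tau\ell\mu)$. The remainder $F_j-F_k-\langle G_k,X_j-X_k\rangle$ is, up to sign, a sum of $\ell$ terms $\langle G_l-G_k,\Delta X_l\rangle$ with $|l-k|\le\ell$. Each of them is $O(\eta\tau\mu)$. In view of (22), conditions (20) hold with $A=O(\eta)$.

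(c) *The cost.* Let $\tilde F$ be the extension, and let $A'=O(\eta)$ be a Lipschitz constant for its gradient. With $X=(t,w)$, define

$$F(X,a)=\tilde F(X)+4(A'+\eta)\,[\,\|X-X_0\|-3\,]_+^2.$$

The added term has an $O(\eta)$-Lipschitz gradient and vanishes near every $X_k$. We have $\|G_0\|\le\eta$. Hence, if $s=\|X-X_0\|\ge6$,

$$F(X,a)-F_0\ge-\eta s-\tfrac12A's^2+(A'+\eta)s^2>0.$$

Take $x_0=(X_0,P+t_0^1)$. All components of $X$ are then at most $11$ on $\Omega$, and Lemma 4 applies. The basic variable is always $a$, on which $F$ does not depend. The reduced gradient at $X_k$ is therefore $G_k$, and the run follows the prescribed points. $\square$

To collect these results, apply the three propositions with $2\delta/c_1$ in place of $\delta$. Each iteration advances the index $k$ by at most one. In the convex examples the compact set $\Omega\subset K$ contains a solution, so Assumption 2 holds.

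**Theorem 2:** Fix any parameters of the algorithm and any $L>0$. There are a ball $K$ and three affine constraints with $m=1$, depending only on $\omega_1,\omega_2$, and constants $c,\delta_0>0$, with the following property. For each $\delta\in(0,\delta_0]$ there are costs and feasible starting points, satisfying Assumption 1, for which, respectively:

(i) $n=9$ and $N(\delta)\ge c\delta^{-3}$;

(ii) $n=6$, $f$ is analytic, Assumption 2 holds, and $N(\delta)\ge c\delta^{-3/2}$;

(iii) $n=4$, $f$ is analytic, Assumption 2 holds, the basis never changes, and $N(\delta)\ge c\delta^{-4/3}$.

These runs use neither restoration nor gradient projection, and they are the same for every $Q$ satisfying Assumption 1(iv). $\square$

**Corollary:** Under Assumption 1, the worst-case exponent of $1/\delta$ in $N(\delta)$ is exactly $3$. Under Assumptions 1 and 2 it is exactly $3/2$, and it remains $3/2$ for feasible starts and $\lambda_s\le\tilde\lambda$. It is exactly $4/3$ if, in addition, all steps are reduced gradient steps with one basis. No choice of the parameters or of the restoration map lowers these exponents. $\square$

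## REFERENCES

[1] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," Bull. Soc. Math. France, vol. 111, 1983.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, "Explicit Formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ Extensions of 1-Jets in Hilbert and Superreflexive Spaces," J. Funct. Anal., vol. 274, 2018.

[3] D. P. Bertsekas, "Projected Newton Methods for Optimization Problems with Simple Constraints," SIAM J. Control Optim., vol. 20, 1982.

[4] L. F. Bueno and J. M. Martínez, "On the Complexity of an Inexact Restoration Method for Constrained Optimization," SIAM J. Optim., vol. 30, 2020.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems," SIAM J. Optim., vol. 20, 2010.

[6] T. F. Coleman and Y. Li, "An Interior Trust Region Approach for Nonlinear Minimization Subject to Bounds," SIAM J. Optim., vol. 6, 1996.

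[7] A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

[8] D. Gabay and D. G. Luenberger, "Efficiently Converging Minimization Methods Based on the Reduced Gradient," SIAM J. Control Optim., vol. 14, 1976.

[9] G. Haeser, H. Liu and Y. Ye, "Optimality Condition and Complexity Analysis for Linearly-Constrained Optimization without Differentiability on the Boundary," Math. Program., vol. 178, 2019.

[10] A. J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards, vol. 49, 1952.

[11] D. G. Luenberger, Introduction to Linear and Nonlinear Programming, Addison-Wesley, 1973.

[12] H. Mukai and E. Polak, "On the Implementation of Reduced Gradient Methods," in Proc. 7th IFIP Conference on Optimization Techniques, Springer, 1976.

[13] Yu. Nesterov, "How to Make the Gradients Small," Optima, no. 88, 2012.

[14] H. Whitney, "Analytic Extensions of Differentiable Functions Defined in Closed Sets," Trans. Amer. Math. Soc., vol. 36, 1934.

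[15] H. Whitney, "A Function Not Constant on a Connected Set of Critical Points," Duke Math. J., vol. 1, 1935.

[16] Y. Xie and S. J. Wright, "Complexity of a Projected Newton-CG Method for Optimization with Bounds," arXiv:2103.15989.

[17] S. Zuo, "Notes on Worst-case Inefficiency of Gradient Descent Even in $\mathbb R^2$," arXiv:2008.07513.
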